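\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\CC}{\mathbb C}

\title{Diagonalizable cross product--free matrix pencils\\
for generalized singular values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zwaan showed that the quotient singular values of a pair $(A,C)$ and the
restricted singular values of a triplet $(A,B,C)$ can be read off from matrix
pencils that contain no matrix products. His pencils are large and indefinite,
and they can have nontrivial Jordan blocks. This article gives cross
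product--free pencils whose Kronecker canonical form is diagonal for every pair
and every triplet, with all finite eigenvalues on the unit circle. For $A$, $B$,
$C$ of sizes $p\times q$, $p\times m$, $n\times q$, their orders are $p+q+n$ for
pairs, down from $2p+q+n$, and $p+q+m+n$ for triplets. Among pencils that are
affine in the complex data and their conjugates, these orders are minimal when
$2\le q<p+n$ and $q-n<p<q+m$, respectively. If the new pencils are regular, small
perturbations change all singular values, including zero and infinite ones, at
most linearly in the chordal metric. For unstructured perturbations the bound
involves a squared condition number. We prove that, for individual eigenvalues
and complex $n\times n$ pairs, no affine pencil of order less than $2^{n-1}$
avoids this square.
\end{abstract}

\noindent\textbf{Key words.} generalized eigenvalue problem, quotient singular
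value decomposition, restricted singular value decomposition, Kronecker
canonical form, Cayley transform, determinantal representation.

\smallskip
\noindent\textbf{AMS subject classification.} 65F15; 15A18; 15A22; 14M12

\section{Introduction}\label{sec:int}

Let $A\in\CC^{p\times q}$, $B\in\CC^{p\times m}$, and $C\in\CC^{n\times q}$. The
restricted singular values $\sigma$ of $(A,B,C)$ give the eigenvalues $\pm\sigma$
of the classical augmented pencil
\begin{equation}\label{eq:aug}
\begin{bmatrix}0&A\\A^*&0\end{bmatrix}
-\lambda\begin{bmatrix}BB^*&0\\0&C^*C\end{bmatrix}.
\end{equation}
For $B=I$ they are the quotient singular values of $(A,C)$. Since the cross
products $BB^*$ and $C^*C$ can cost accuracy, Zwaan~\cite{Zw} proposed the pencil
\begin{equation}\label{eq:zw}
\begin{bmatrix}0&A&0&0\\A^*&0&0&0\\0&0&I&0\\0&0&0&I\end{bmatrix}
-\lambda
\begin{bmatrix}0&0&B&0\\0&0&0&C^*\\B^*&0&0&0\\0&C&0&0\end{bmatrix},
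\end{equation}
with eigenvalues $\pm\sqrt{\pm\sigma}$, and determined its Kronecker canonical
form (KCF) \cite[Thms.~9 and~13]{Zw}. He pointed out three drawbacks. The pencil
is larger than \eqref{eq:aug}, it is not definite, and it has additional Jordan
blocks: their size is two for zero singular values and up to three for infinite
ones. Recent solvers for pairs, such as those of Liu, Shan, and Shao~\cite{LSS}
and Shan~\cite{Sh}, still start from \eqref{eq:aug}, whose accuracy was studied
by Huang and Jia~\cite{HJ1}. Other methods, for example \cite{HJ2}, avoid cross
products within the iteration.

This article replaces \eqref{eq:zw} by the pencils \eqref{eq:Q} and \eqref{eq:R}
below, whose eigenvalues are $e^{\pm2i\arctan\sigma}$, and addresses each of the
three drawbacks.
\begin{enumerate}
\item The Jordan blocks can be removed. The new pencils have a diagonal KCF for
all data, without rank assumptions (Theorems~\ref{thm:Q} and~\ref{thm:R}). Even
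\eqref{eq:aug} lacks this property.
\item The order drops from $2p+q+n$ to $p+q+n$ for pairs and stays at $p+q+m+n$
for triplets. If $2\le q<p+n$, or $q-n<p<q+m$, respectively, no smaller pencil
that is affine in the complex data and their conjugates exists, however it
encodes $\sigma$ (Theorem~\ref{thm:size}).
\item Definiteness cannot be restored. A Hermitian affine pencil for complex data
that encodes $\sigma^2$ as a rational function of $\lambda$ is not definite at
any data with a finite nonzero singular value (Theorem~\ref{thm:def}).
\end{enumerate}
When the new pencils are regular, we also prove a perturbation bound that is
linear and uniform in $0\le\sigma\le\infty$ (Theorem~\ref{thm:pert}). For
unstructured perturbations and complex $n\times n$ pairs, the exponent of the
condition number in this bound is the best possible among affine pencils of order
less than $2^{n-1}$ (Theorem~\ref{thm:cond}).

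Several ideas come from earlier work. Enlarging a pencil to avoid products is
standard in control theory; see Benner, Byers, Mehrmann, and Xu~\cite{BBMX} and,
for singular values of transfer functions, Benner, Sima, and Voigt~\cite{BSV}.
Our pencil for triplets is a Cayley transform of such an extended pencil, with a
common factor removed from some of its rows. It is classical that a product of
two reflections has eigenvalues $e^{\pm2i\theta}$ for the principal angles
$\theta$, and the quantum algorithm in \cite{QP} reads generalized singular
values from eigenphases of this form. The bound on the order adapts the dual
variety method of Mignon and Ressayre~\cite{MR} and Landsberg, Manivel, and
Ressayre~\cite{LMR}; see also Sheshadri~\cite{Ks}. Boralevi et al.~\cite{BDDHP}
study the analogous size question for polynomials.

Section~\ref{sec:kcf} recalls the KCF. Sections~\ref{sec:qsvd} and~\ref{sec:rsvd}
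treat the quotient and restricted singular value decompositions (QSVD and RSVD).
Section~\ref{sec:pert} contains the perturbation bound, Section~\ref{sec:low} the
lower bounds, and Section~\ref{sec:con} the conclusion.

All norms are Euclidean or spectral, and $[A;C]$ is $A$ stacked on top of $C$.
The dimensions $p,q,m,n$ of the data are positive, although direct summands may
have zero dimensions. We write
\[
\varphi(\sigma)=\frac{1+i\sigma}{1-i\sigma}=e^{2i\arctan\sigma},
\qquad\text{so that}\quad\varphi(0)=1,\quad\varphi(\pm\infty)=-1.
\]

\section{The Kronecker canonical form}\label{sec:kcf}

Strict equivalence means multiplying a pencil on both sides by constant
nonsingular matrices. Under it, each pencil reduces to a direct sum of canonical
blocks, unique up to order, which is its KCF; see Gantmacher~\cite{Ga}. If $E_k$
is the nilpotent Jordan matrix of order $k$, the blocks for a finite eigenvalue
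$\zeta$ are $J_k(\zeta)=(\zeta-\lambda)I+E_k$, and those for the infinite
eigenvalue are $N_k=I-\lambda E_k$. A square pencil is regular if its determinant
is not the zero polynomial, and then it has no other blocks. The only singular
blocks that arise for our pencils are zero rows and columns.

\begin{lemma}\label{lem:crit}
Suppose that $\det(\cA-\lambda\cB)$ is a nonzero polynomial of degree $\rank\cB$
with simple roots. Then the KCF consists of blocks $N_1$ and one block
$J_1(\zeta)$ for each root $\zeta$.
\end{lemma}
\begin{proof}
The pencil is regular, and simple roots give blocks $J_1$. If the infinite blocks
are $N_{k_1},N_{k_2},\dots$, then
$\rank\cB=\deg\det(\cA-\lambda\cB)+\sum_j(k_j-1)$. Hence every $k_j$ is one.
\end{proof}

\section{The quotient singular value decomposition}\label{sec:qsvd}

We begin with pairs, for which the construction is easiest to follow. It is
convenient to state the QSVD as a direct sum. A summand with no rows or no
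columns contributes only zero columns or zero rows. The multiplicities have the
same names as in \cite[Thm.~7]{Zw}.

\begin{theorem}[QSVD; Paige and Saunders~\cite{PS}]\label{thm:qsvd}
There are unitary $U$, $V$ and a nonsingular $Y$ such that $(U^*AY,V^*CY)$ is the
direct sum of the pairs in the first three columns of Table~\ref{tab:Q}. Here
$\alpha_j,\gamma_j>0$, and the finite nonzero quotient singular values are
$\sigma_j=\alpha_j/\gamma_j$ for $j=1,\dots,p_1$.
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{@{}cccll@{}}
\toprule
number & $(p,q,n)$ & entries & determinant of \eqref{eq:Q} & KCF\\
\midrule
$p_1$ & $(1,1,1)$ & $A=\alpha_j$, $C=\gamma_j$
 & $(1+\lambda)^2\alpha_j^2+(1-\lambda)^2\gamma_j^2$
 & $N_1$, $J_1(\varphi(\pm\sigma_j))$\\
$p_2$ & $(1,1,0)$ & $A=1$ & $-(1+\lambda)$ & $N_1$, $J_1(-1)$\\
$q_2$ & $(0,1,1)$ & $C=1$ & $1-\lambda$ & $N_1$, $J_1(1)$\\
$p_3$ & $(1,0,0)$ & none & $1-\lambda$ & $J_1(1)$\\
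$n_3$ & $(0,0,1)$ & none & $-(1+\lambda)$ & $J_1(-1)$\\
$q_1$ & $(0,1,0)$ & none & $0$ & $1\times1$ zero\\
\bottomrule
\end{tabular}
\caption{The summands of a pair and their pencils.}\label{tab:Q}
\end{table}

The new pencil for pairs is
\begin{equation}\label{eq:Q}
\cA-\lambda\cB=
\begin{bmatrix}I&-A&0\\-A^*&0&-C^*\\0&C&-I\end{bmatrix}
-\lambda\begin{bmatrix}I&A&0\\0&0&0\\0&C&I\end{bmatrix}.
\end{equation}
We first treat scalar data.

\begin{lemma}\label{lem:Q}
Let $A=\alpha>0$, $C=\gamma>0$, and $\sigma=\alpha/\gamma$. Then \eqref{eq:Q} has
determinant $(1+\lambda)^2\alpha^2+(1-\lambda)^2\gamma^2$. Its two roots
$\varphi(\pm\sigma)$ are distinct and have the eigenvectors
$(1,\mp i\gamma^{-1},-\sigma)^T$.
\end{lemma}
\begin{proof}
Expand the determinant along the first row. The other claims follow by
substituting $1-\lambda=\mp i\sigma(1+\lambda)$, which holds for
$\lambda=\varphi(\pm\sigma)$.
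\end{proof}

\begin{theorem}\label{thm:Q}
For every pair $(A,C)$, the KCF of \eqref{eq:Q} is diagonal. In the notation of
Theorem~\ref{thm:qsvd}, it comprises
\begin{enumerate}
\item a zero block of order $q_1$;
\item $q-q_1$ blocks $N_1$;
\item $p_3+q_2$ blocks $J_1(1)$, which represent $\sigma=0$;
\item $p_2+n_3$ blocks $J_1(-1)$, which represent $\sigma=\infty$;
\item the blocks $J_1(\varphi(\sigma_j))$ and $J_1(\varphi(-\sigma_j))$ for
$j=1,\dots,p_1$.
\end{enumerate}
\end{theorem}
\begin{proof}
With $\mathcal X=\diag(U,Y,V)$, the pencil
$\mathcal X^*(\cA-\lambda\cB)\mathcal X$ is \eqref{eq:Q} for the pair
$(U^*AY,V^*CY)$. A simultaneous permutation of rows and columns turns it into the
direct sum of the pencils of the summands. Lemma~\ref{lem:Q} covers the first row
of Table~\ref{tab:Q}. The other five rows give, in order,
\[
\begin{bmatrix}1-\lambda&-1-\lambda\\-1&0\end{bmatrix},\qquad
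\begin{bmatrix}0&-1\\1-\lambda&-1-\lambda\end{bmatrix},\qquad
[\,1-\lambda\,],\qquad[\,-1-\lambda\,],\qquad[\,0\,].
\]
This yields the fourth column of the table. For each summand, $\rank\cB$ is its
value of $p+n$, which equals the degree of the determinant except in the last
row. Lemma~\ref{lem:crit} gives the fifth column, and it remains to count the
blocks.
\end{proof}

\begin{corollary}
Let $u_j$, $y_j$, $v_j$ be the columns of $U$, $Y$, $V$ that belong to the
summand $(\alpha_j,\gamma_j)$. Then
$[u_j;\ \mp i\gamma_j^{-1}y_j;\ -\sigma_jv_j]$ is an eigenvector of \eqref{eq:Q}
for $\varphi(\pm\sigma_j)$.
\end{corollary}

For $n\times n$ matrices the order of \eqref{eq:Q} is $3n$, whereas that of
\eqref{eq:zw} with $B=I$ is $4n$.

\section{The restricted singular value decomposition}\label{sec:rsvd}

Triplets have more kinds of summands, but the argument is the same. The
multiplicities are named as in \cite[Thm.~11]{Zw}.

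\begin{theorem}[RSVD; Zha~\cite{Zha}, De~Moor and Golub~\cite{DG}]\label{thm:rsvd}
There are unitary $U$, $V$ and nonsingular $X$, $Y$ such that
$(X^*AY,X^*BU,V^*CY)$ is the direct sum of the triplets in the first three
columns of Table~\ref{tab:R}. Here $\alpha_j,\beta_j,\gamma_j>0$, and the finite
nonzero restricted singular values are $\sigma_j=\alpha_j/(\beta_j\gamma_j)$ for
$j=1,\dots,p_1$. Moreover, $p_6=p-\rank[A\ B]$ and $q_1=q-\rank[A;C]$.
\end{theorem}

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}cccll@{}}
\toprule
number & $(p,q,m,n)$ & entries & determinant of \eqref{eq:R} & KCF\\
\midrule
$p_1$ & $(1,1,1,1)$ & $(\alpha_j,\beta_j,\gamma_j)$
 & $(1+\lambda)^2\alpha_j^2+(1-\lambda)^2\beta_j^2\gamma_j^2$
 & $N_1$, $N_1$, $J_1(\varphi(\pm\sigma_j))$\\
$p_2$ & $(1,1,1,0)$ & $A=B=1$ & $-(1+\lambda)$ & $N_1$, $N_1$, $J_1(-1)$\\
$p_3$ & $(1,1,0,1)$ & $A=C=1$ & $-(1+\lambda)$ & $N_1$, $N_1$, $J_1(-1)$\\
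$p_4$ & $(1,1,0,0)$ & $A=1$ & $1$ & $N_1$, $N_1$\\
$p_5$ & $(1,0,1,0)$ & $B=1$ & $1-\lambda$ & $N_1$, $J_1(1)$\\
$q_2$ & $(0,1,0,1)$ & $C=1$ & $1-\lambda$ & $N_1$, $J_1(1)$\\
$m_3$ & $(0,0,1,0)$ & none & $-(1+\lambda)$ & $J_1(-1)$\\
$n_4$ & $(0,0,0,1)$ & none & $-(1+\lambda)$ & $J_1(-1)$\\
$p_6$ & $(1,0,0,0)$ & none & $0$ & $1\times1$ zero\\
$q_1$ & $(0,1,0,0)$ & none & $0$ & $1\times1$ zero\\
\bottomrule
\end{tabular}
\caption{The summands of a triplet and their pencils.}\label{tab:R}
\end{table}

The new pencil for triplets is
\begin{equation}\label{eq:R}
\cA-\lambda\cB=
\begin{bmatrix}0&A&-B&0\\-A^*&0&0&-C^*\\B^*&0&-I&0\\0&C&0&-I\end{bmatrix}
-\lambda
\begin{bmatrix}0&0&0&0\\0&0&0&0\\B^*&0&I&0\\0&C&0&I\end{bmatrix}.
\end{equation}
It can be written more compactly as
\begin{equation}\label{eq:L}
L(\lambda)=\begin{bmatrix}S&-F\\(1-\lambda)F^*&-(1+\lambda)I\end{bmatrix},
\qquad S=\begin{bmatrix}0&A\\-A^*&0\end{bmatrix},
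\qquad F=\begin{bmatrix}B&0\\0&C^*\end{bmatrix}.
\end{equation}

\begin{lemma}\label{lem:R}
Let $(A,B,C)=(\alpha,\beta,\gamma)$ be positive scalars and
$\sigma=\alpha/(\beta\gamma)$. Then \eqref{eq:R} has determinant
$(1+\lambda)^2\alpha^2+(1-\lambda)^2\beta^2\gamma^2$. Its two roots
$\varphi(\pm\sigma)$ are distinct and have the eigenvectors
$(\beta^{-1},\mp i\gamma^{-1},\mp i\sigma,-\sigma)^T$.
\end{lemma}
\begin{proof}
Put $\mu=(1-\lambda)/(1+\lambda)$. A Schur complement in \eqref{eq:L} gives
\[
\det L(\lambda)=(1+\lambda)^2\det(S-\mu FF^*)
=(1+\lambda)^2(\alpha^2+\mu^2\beta^2\gamma^2).
\]
The roots correspond to $\mu=\mp i\sigma$. The stated vectors $(x,y,u,v)^T$
satisfy $\alpha y=\beta u$, $\alpha x=-\gamma v$, $u=\mu\beta x$, and
$v=\mu\gamma y$, which are the four rows of the eigenvalue equation.
\end{proof}

\begin{theorem}\label{thm:R}
For every triplet $(A,B,C)$, the KCF of \eqref{eq:R} is diagonal. In the notation
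of Theorem~\ref{thm:rsvd}, it comprises
\begin{enumerate}
\item a zero block of order $p_6+q_1$;
\item $p+q-p_6-q_1$ blocks $N_1$;
\item $p_5+q_2$ blocks $J_1(1)$, which represent $\sigma=0$;
\item $p_2+p_3+m_3+n_4$ blocks $J_1(-1)$, which represent $\sigma=\infty$;
\item the blocks $J_1(\varphi(\sigma_j))$ and $J_1(\varphi(-\sigma_j))$ for
$j=1,\dots,p_1$.
\end{enumerate}
\end{theorem}
\begin{proof}
With $\mathcal X=\diag(X,Y,U,V)$, the pencil $\mathcal X^*L(\lambda)\mathcal X$
is \eqref{eq:R} for the triplet $(X^*AY,X^*BU,V^*CY)$. Up to a permutation, it is
the direct sum of the pencils of the summands. Lemma~\ref{lem:R} covers the first
row of Table~\ref{tab:R}. The rows $p_2$, $p_3$, and $p_4$ give the first three
of the pencils
\[
\begin{bmatrix}0&1&-1\\-1&0&0\\1-\lambda&0&-1-\lambda\end{bmatrix},\quad
\begin{bmatrix}0&1&0\\-1&0&-1\\0&1-\lambda&-1-\lambda\end{bmatrix},\quad
\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad
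\begin{bmatrix}0&-1\\1-\lambda&-1-\lambda\end{bmatrix},
\]
and the rows $p_5$ and $q_2$ both give the fourth. The rows $m_3$ and $n_4$ give
$[\,-1-\lambda\,]$, and the last two rows give $[\,0\,]$. This yields the listed
determinants. For each summand, $\rank\cB$ is its value of $m+n$, which equals
the degree of the determinant except in the last two rows. Apply
Lemma~\ref{lem:crit} and count the blocks.
\end{proof}

\begin{corollary}
Let $x_j$, $y_j$, $u_j$, $v_j$ be the columns of $X$, $Y$, $U$, $V$ that belong
to the summand $(\alpha_j,\beta_j,\gamma_j)$. Then
$[\beta_j^{-1}x_j;\ \mp i\gamma_j^{-1}y_j;\ \mp i\sigma_ju_j;\ -\sigma_jv_j]$ is
an eigenvector of \eqref{eq:R} for $\varphi(\pm\sigma_j)$.
\end{corollary}

By comparison, \eqref{eq:zw} has $p_2+p_3$ blocks $N_3$ and $p_5+q_2$ blocks
$J_2(0)$, and \eqref{eq:aug} has $p_2+p_3$ blocks $N_2$ \cite[Sec.~5]{Zw}. In all
three pencils, the $p_4$ infinite singular values that involve neither $B$ nor
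$C$ give only blocks $N_1$.

A Cayley transform alone would not remove any Jordan block. Indeed, multiplying
the first block row of \eqref{eq:L} by $1-\lambda$ gives a Cayley transform of
the extended pencil
$\left[\begin{smallmatrix}S&-F\\F^*&-\nu I\end{smallmatrix}\right]$ in the
variable $\nu$, and the result has $p_5+q_2$ blocks $J_2(1)$. Without that factor
the auxiliary eigenvalues lie at infinity, away from the unit circle.

\section{Perturbation of the eigenvalues}\label{sec:pert}

A perturbation of size $\varepsilon$ can move the reciprocal eigenvalue of a
block $N_k$ by $\varepsilon^{1/k}$. The value of $1/\sigma$ obtained from one
eigenvalue can therefore have an error of order $\varepsilon^{1/2}$ with
\eqref{eq:aug}, and of order $\varepsilon^{2/3}$ with \eqref{eq:zw}. For the new
pencils the error is linear in $\varepsilon$, and the constant does not depend on
gaps or multiplicities.

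\begin{theorem}\label{thm:pert}
Suppose that $\|A\|,\|B\|,\|C\|\le1$, that $[A\ B]$ has full row rank, and that
$[A;C]$ has full column rank. Let $\delta_1,\delta_2\in(0,1]$ be lower bounds for
the smallest singular values of these two matrices. Put
$D=\diag(\delta_1^{-1}I_p,\delta_2^{-1}I_q,I_m,I_n)$, and perturb \eqref{eq:R} by
any $\Delta\cA-\lambda\Delta\cB$ with
\[
\eta=\max\{\|D\,\Delta\cA\,D\|,\ \|D\,\Delta\cB\,D\|\}<1/144.
\]
Then the perturbed pencil is regular and has exactly $m+n$ eigenvalues with
$|\lambda|\le2$. They lie in the closed discs of radius $144\eta$ around the
finite eigenvalues of \eqref{eq:R}. Each connected component of the union of the
discs contains equally many perturbed and unperturbed eigenvalues, counted with
multiplicity.

The same holds for \eqref{eq:Q}, with $B=I$, $m=p$, and
$D=\diag(I_p,\delta_2^{-1}I_q,I_n)$.
\end{theorem}
\begin{proof}
Let $K=\left[\begin{smallmatrix}S&-F\\F^*&I\end{smallmatrix}\right]$, and suppose
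that $K[z;w]=[b;a]$, where $z=[x;y]$. Put $\omega=\|D[b;a]\|$ and
$\xi=\|D^{-1}[z;w]\|$. The Hermitian part of $K$ is $\diag(0,I)$, so
\begin{equation}\label{eq:energy}
\|w\|^2=\operatorname{Re}(z^*b+w^*a)\le\omega\xi.
\end{equation}
Since $Sz=b+Fw$, $F^*z=a-w$, and $\|[b;a]\|\le\omega$, we also have
\[
\delta_1^2\|x\|^2+\delta_2^2\|y\|^2\le\|Sz\|^2+\|F^*z\|^2
\le(\omega+\sqrt2\,\|w\|)^2\le2\omega^2+4\|w\|^2.
\]
Thus $\xi^2\le2\omega^2+5\omega\xi$, which gives $\xi\le6\omega$ and
$\|w\|^2\le6\omega^2$. In particular, $K$ is nonsingular and
$\|D^{-1}K^{-1}D^{-1}\|\le6$.

Next, $L(\lambda)[z;w]=[b;\ a-2w-\lambda a]$, and $w$ is a linear function of
$(b,a)$. Hence
\[
D\,L(\lambda)K^{-1}D^{-1}=\begin{bmatrix}I&0\\G&W-\lambda I\end{bmatrix},
\qquad\|G\|\le2\sqrt6,
\]
where $Wa=a-2w$ for $b=0$. In that case \eqref{eq:energy} gives
$\|a-2w\|=\|a\|$, so $W$ is unitary. Its $m+n$ eigenvalues are the finite
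eigenvalues of $L$. Let $|\lambda|\le2$, and let $d\in(0,3]$ be the distance from
$\lambda$ to these eigenvalues. As $\|[G\ I]\|\le5$, inverting the triangular
matrix gives
\begin{equation}\label{eq:res}
\|(D\,L(\lambda)D)^{-1}\|\le6\,(1+5/d)\le48/d.
\end{equation}
We have $\|D(\Delta\cA-\lambda\Delta\cB)D\|\le3\eta$. Therefore
$L(\lambda)+t(\Delta\cA-\lambda\Delta\cB)$ is nonsingular for all $0\le t\le1$
whenever $d>144\eta$, which includes the circle $|\lambda|=2$. The claims for
\eqref{eq:R} follow from the argument principle and continuity in $t$.

Finally, let $B=I$, so that we may take $\delta_1=1$. The Schur complement of
\eqref{eq:R} with respect to its $(1,3)$ block is \eqref{eq:Q} with the first two
block rows interchanged. The inverse of \eqref{eq:Q} is thus the submatrix of
$L(\lambda)^{-1}$ with block rows $(1,2,4)$ and block columns $(3,2,4)$. It
inherits \eqref{eq:res}, and the rest of the argument is unchanged.
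\end{proof}

From a perturbed eigenvalue $\tilde\lambda$ in the disc around
$\lambda=\varphi(\pm\sigma)$ we recover
$\tilde\sigma=\tan(|\arg\tilde\lambda|/2)$. Its error in the chordal metric is
\[
\chi(\sigma,\tilde\sigma)=\tfrac12|\varphi(\sigma)-\varphi(\tilde\sigma)|
\le\tfrac12\bigl|\lambda-\tilde\lambda/|\tilde\lambda|\bigr|
\le|\lambda-\tilde\lambda|\le144\eta,\qquad0\le\sigma\le\infty.
\]
Suppose that $\|\Delta\cA\|,\|\Delta\cB\|\le\varepsilon$. If the perturbation
leaves the zero diagonal blocks of the pencil zero, as perturbations of the data
do, then $\eta\le3\varepsilon/\delta_2$ for pairs and
$\eta\le4\varepsilon/(\delta_1\delta_2)$ for triplets. In general,
$\eta\le\varepsilon/\min(\delta_1,\delta_2)^2$. We return to this square in
Theorem~\ref{thm:cond}.

\section{Limits of cross product--free pencils}\label{sec:low}

To compare the new pencils with all possible competitors, we fix the dimensions
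and let the data range over all complex pairs or all complex triplets.

\begin{definition}\label{def:cpf}
A square matrix $M$ that depends on the data is \emph{cross product--free} if its
entries are fixed affine functions of the entries of the data and their complex
conjugates. A pencil is cross product--free if both of its coefficients are. The
matrix $M$ \emph{detects} $\sigma_0\in(0,\infty)$ if it is singular whenever
$\sigma_0$ is a singular value of the data, but is not singular for all data.
\end{definition}

If a pencil represents $\sigma_0$ by the eigenvalue $\lambda_0$, we take
$M=\cA-\lambda_0\cB$. The definition allows any relation between $\lambda_0$ and
$\sigma_0$, any multiplicity, and additional eigenvalues that depend on the data.

\subsection{The order}

The following lemma is a form of the dual variety bound of \cite{MR,LMR}. We give
a proof because we must allow repeated and extraneous factors in the determinant.

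\begin{lemma}\label{lem:dual}
Let $M(d)$ be a $k\times k$ matrix of affine functions on a complex vector space,
with $\det M\not\equiv0$. Let $\cS$ be the Zariski closure of the image of the
bilinear map $\pi(w,z)=(w^T(\partial_jM)z)_j$, where $w,z\in\CC^k$. Then $\cS$ is
an irreducible cone of dimension at most $2k-1$.

Suppose further that $f$ is a polynomial with $f(d_0)=0$ and $\nabla f(d_0)\ne0$,
and that $\det M$ vanishes at all zeros of $f$ near $d_0$. Then
$\nabla f(d)\in\cS$ for all zeros $d$ of $f$ near $d_0$.
\end{lemma}
\begin{proof}
The first claim follows from bilinearity and $\pi(tw,z/t)=\pi(w,z)$.

Exactly one irreducible factor $g$ of $f$ vanishes at $d_0$, and it divides
$\det M$. Let $R$ be the ring of rational functions whose denominators are not
divisible by $g$. This is a principal ideal domain with the single prime $g$, and
it is closed under differentiation. The Smith form of $M$ over $R$ has a diagonal
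entry $g^e$ with $e\ge1$. The corresponding row and column of the two
transformations give $w,z\in R^k$ with
\[
w^TMz=g^e,\qquad Mz\in g^eR^k,\qquad M^Tw\in g^eR^k.
\]
Differentiating the first identity gives
$\pi(w,z)=eg^{e-1}(\nabla g+g\psi)$ for a vector $\psi$ over $R$. Hence
$\nabla g+g\psi\in\cS$ on a dense set and, by continuity, wherever $\psi$ is
defined. It follows that $\nabla g\in\cS$ on a dense subset of $\{g=0\}$, and so
on all of it. On that set, $\nabla f$ is a multiple of $\nabla g$.
\end{proof}

\begin{theorem}\label{thm:size}
Let $M$ be a cross product--free matrix of order $k$ that detects some
$\sigma_0\in(0,\infty)$.
\begin{enumerate}
\item For triplets with $q-n<p<q+m$, we have $k\ge p+q+m+n$.
\item For pairs with $2\le q<p+n$, we have $k\ge p+q+n$.
\end{enumerate}
The pencils \eqref{eq:R} and \eqref{eq:Q}, evaluated at $\varphi(\sigma_0)$,
attain these bounds.
\end{theorem}

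Apart from $q\ge2$, the dimension conditions say only that there are data with a
finite nonzero singular value for which the new pencil is regular.

\begin{proof}
The last statement follows from Theorems~\ref{thm:Q} and~\ref{thm:R}. For the
lower bounds we scale $A$ so that $\sigma_0=1$.

\emph{Triplets.} Put $N=p+q+m+n$. Replace $A^*,B^*,C^*$ by independent matrices
$A',B',C'$. Then $M$ becomes a complex affine function of $d=(A,B,C,A',B',C')$.
The actual triplets are a real form of this space, and we call them its real
points. Define
\[
P(d)=\begin{bmatrix}0&A&-B&0\\A'&0&0&-C'\\-B'&0&I&0\\0&-C&0&I\end{bmatrix},
\qquad f=\det P.
\]
At real points, $f$ is real and equals the determinant of \eqref{eq:aug} at
$\lambda=1$. This determinant is $\beta_j^2\gamma_j^2-\alpha_j^2$ for the
summands in the first row of Table~\ref{tab:R}, and it is $\pm1$ for those in the
next seven rows. So a triplet with $p_6=q_1=0$ has $f=0$ exactly when it has the
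singular value $1$.

For $r=[x;y;u;v]$ and $\ell=[x';y';u';v']$ in $\CC^N$, the gradient of
$\ell^TP(d)r$ with respect to $d$ is
\[
\Gamma(r,\ell)=(x'y^T,\ -x'u^T,\ -v'y^T,\ y'x^T,\ -u'x^T,\ -y'v^T).
\]
If $P(d)$ has corank one, with right and left null vectors $r$ and $\ell^T$, then
Jacobi's formula shows that $\nabla f(d)$ is a nonzero multiple of
$\Gamma(r,\ell)$.

Let $d_0$ be the following direct sum. Its first summand is $A=B=C=1$. Add
$\min(p,q)-1$ summands of size $(1,1,0,0)$. Then add $p-q$ summands of size
$(1,0,1,0)$ if $p\ge q$, and $q-p$ of size $(0,1,0,1)$ otherwise. Fill up with
the sizes $(0,0,1,0)$ and $(0,0,0,1)$. The dimension conditions make this
possible. The matrix $P(d_0)$ has corank one, with
$r_0=\ell_0=[e_1;e_1;e_1;e_1]$, and thus $\nabla f(d_0)\ne0$.

Nearby triplets still have $p_6=q_1=0$, so $\det M$ vanishes at the real zeros of
$f$ near $d_0$. Take real analytic local coordinates with $f$ as the first one,
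and extend them holomorphically. The identity theorem shows that $\det M$ also
vanishes at the complex zeros of $f$ near $d_0$. Hence Lemma~\ref{lem:dual}
applies.

Consider the irreducible quadric $Z=\{(r,\ell):u'^Tu=v'^Tv\}$ of dimension
$2N-1$. We claim that for each $(r,\ell)\in Z$ near $(r_0,\ell_0)$ there is a $d$
near $d_0$ with $P(d)r=0$ and $\ell^TP(d)=0$. These equations read
\begin{gather*}
x'^TB=u'^T,\qquad B'x=u,\qquad Cy=v,\qquad y'^TC'=v'^T,\\
Ay=Bu,\qquad x'^TA=v'^TC,\qquad A'x=C'v,\qquad y'^TA'=u'^TB'.
\end{gather*}
Small rank-one corrections of $B$, $B'$, $C$, and $C'$ solve the first line. The
correction $E$ of $A$ must then satisfy $Ey=a$ and $x'^TE=b^T$ for small
residuals $a$ and $b$, where $x'^Ta-b^Ty=u'^Tu-v'^Tv=0$. A small solution is
\[
E=as^T+tb^T-(x'^Ta)\,ts^T,
\]
where $s$ and $t$ are multiples of $e_1$ with $s^Ty=x'^Tt=1$. The same argument
applies to $A'$, which proves the claim.

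Since $P(d)$ still has corank one, Lemma~\ref{lem:dual} gives
$\Gamma(r,\ell)\in\cS$ on a nonempty open subset of $Z$. This subset is Zariski
dense, so $\Gamma(Z)\subseteq\cS$.

It remains to count dimensions. At a generic point of $Z$, all eight vectors are
nonzero and $u'^Tu\ne0$. The points with the same image under $\Gamma$ are then
obtained by multiplying $(x',v')$, $(y,u)$, $(y',u')$, and $(x,v)$ by scalars
$\mu$, $1/\mu$, $\nu$, and $1/\nu$, respectively. Such a point lies in $Z$
exactly when $\mu^2=\nu^2$. The generic fiber of $\Gamma$ on $Z$ therefore has
dimension one, and
\[
2N-2=\dim\overline{\Gamma(Z)}\le\dim\cS\le2k-1.
\]
As $k$ is an integer, $k\ge N$.

\emph{Pairs.} Put $h=p+n$ and $N=h+q$, and use
\[
P(d)=\begin{bmatrix}-I&A&0\\A'&0&-C'\\0&-C&I\end{bmatrix},
\qquad r=[x;y;v],\qquad\ell=[x';y';v'].
\]
At real points, $\det P$ is the determinant of \eqref{eq:aug} with $B=I$ and
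$\lambda=1$. Let $d_0$ consist of the summand $A=C=1$ and $q-1$ summands of sizes
$(1,1,0)$ or $(0,1,1)$, filled up with the sizes $(1,0,0)$ and $(0,0,1)$. This is
possible because $q<h$. The null vector equations are now
\[
Cy=v,\quad y'^TC'=v'^T,\quad Ay=x,\quad x'^TA=v'^TC,\quad
A'x=C'v,\quad y'^TA'=x'^T,
\]
and their compatibility condition is $x'^Tx=v'^Tv$. With $a=[x';-v']$ and
$b=[x;v]$ in $\CC^h$, this is the irreducible quadric $Z=\{a^Tb=0\}$. Up to signs
and the order of the coordinates,
\[
\Gamma(r,\ell)=(ay^T,\ by'^T).
\]
The argument above gives $\Gamma(Z)\subseteq\cS$. The generic fiber now has
dimension two, so $\dim\overline{\Gamma(Z)}=2N-3$.

Suppose that $k\le N-1$. Then $\dim\cS\le2N-3$, and irreducibility forces
$\cS=\overline{\Gamma(Z)}$. Thus $\pi(w,z)=(G,H)$, where $G$ and $H$ are
$h\times q$ matrices of bilinear forms, both of rank one, with $G^TH=0$.
Moreover, the values of each of them are dense among the matrices of rank one.

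By unique factorization in $\CC[w,z]$, we can write $G=ay^T$ and $H=by'^T$ with
polynomial vectors $a,y,b,y'$. Every product $a_iy_j$ is a nonzero bilinear form.
By density and $h,q\ge2$, neither $a$ nor $y$ is constant. Hence $a$ is a linear
function of one of $w$ and $z$, and $y$ is a linear function of the other.
Density also shows that $a$ maps onto $\CC^h$. The same holds for $b$ and $y'$.

The identity $G^TH=0$ gives $a^Tb=0$. By surjectivity, $a$ and $b$ must depend on
the same one of $w$ and $z$. The values of $(a,b)$ therefore form a linear
subspace of $\CC^{2h}$ on which the nondegenerate quadratic form $a^Tb$ vanishes.
Such a subspace has dimension at most $h$. Scaling $(a,b)$ and $(y,y')$ by
reciprocal factors does not change $(G,H)$, so
\[
2h+2q-3=\dim\cS\le h+2q-1.
\]
This means $h\le2$, contrary to $h>q\ge2$.
\end{proof}

\subsection{Definiteness}

The new pencils are not Hermitian. One might hope for a cross product--free
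pencil that is Hermitian and definite, as \eqref{eq:aug} is when $B$ has full row
rank and $C$ has full column rank. The next theorem excludes this for the
encodings $\lambda=\sigma^2$, $\pm\sigma$, $\pm\sqrt{\pm\sigma}$, and all their
M\"obius transforms. Its proof uses the real zero property of definite
determinantal representations; see Helton and Vinnikov~\cite{HV}.

\begin{theorem}\label{thm:def}
Let $\rho$ be a nonconstant rational function, and let $\cA-\lambda\cB$ be a
cross product--free pencil, for pairs or for triplets, whose coefficients are
Hermitian for all data. Suppose that $\cA-\lambda\cB$ is singular whenever
$\lambda\in\CC$ and $\rho(\lambda)=\sigma^2$ for a finite nonzero singular value
$\sigma$. Then, for any data that have such a singular value, no real linear
combination of $\cA$ and $\cB$ is definite.
\end{theorem}
\begin{proof}
Otherwise, $\cA-\lambda_0\cB$ is definite at these data for all $\lambda_0$ in a
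real interval. Choose $\lambda_0$ there with
$t=\rho(\lambda_0)\notin\{0,\infty,\sigma^2\}$, and write $\rho=\rho_1/\rho_2$ in
lowest terms.

Replace $C$ by $(1+i\tau)C$ with $\tau$ real. This changes $\sigma^2$ into
$\sigma^2/(1+\tau^2)$, and the determinant of the pencil becomes a polynomial
$Q(\lambda,\tau)$. Put
$T(\lambda,\tau)=(1+\tau^2)\rho_1(\lambda)-\sigma^2\rho_2(\lambda)$. For all but
finitely many real $\tau$, the roots of $T(\cdot,\tau)$ are simple and are roots
of $Q(\cdot,\tau)$. So $T$ divides $Q$ in $\CC(\tau)[\lambda]$. As $\rho$ is
nonconstant, $T$ has no nonconstant factor that depends on $\tau$ alone. By
Gauss's lemma, $T$ divides $Q$ in $\CC[\lambda,\tau]$.

Now $Q(\lambda_0,\tau)=\det(H_0+\tau H_1)$ with $H_0$ definite and $H_1$
Hermitian, so all its roots are real. The same is then true for
$T(\lambda_0,\tau)$, which gives $\sigma^2/t\ge1$. Replacing $A$ by $(1+i\tau)A$
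instead gives $t/\sigma^2\ge1$ in the same way. Thus $t=\sigma^2$, a
contradiction.
\end{proof}

\subsection{Conditioning}

We use the following theorem of Adams, Lax, and Phillips~\cite{ALP}. If $\nu$ is
an odd multiple of $2^b$, then a real vector space of complex $\nu\times\nu$
matrices whose nonzero elements are all nonsingular has dimension at most $2b+2$.

\begin{theorem}\label{thm:cond}
Let $M(A,C)$ be a cross product--free matrix of order $k<2^{n-1}$ for pairs of
$n\times n$ matrices. Suppose that $M$ is singular whenever a fixed
$\sigma_0\in(0,\infty)$ is a quotient singular value. Put $A_0=\diag(I_{n-1},0)$.
Then there are a unit vector $c\in\CC^n$ and a constant $\kappa$ such that
\[
\sigma_{\min}\bigl(M(A_0,\delta ce_n^T)\bigr)\le\kappa\delta^2
\qquad\text{for }0<\delta\le1.
\]
\end{theorem}
\begin{proof}
Write $M(A_0,ce_n^T)=M_0+M_1(c)$, where $M_1$ is real-linear in $c$. For $t>0$,
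the pair $(A_0+t\sigma_0e_ne_n^T,\ te_ne_n^T)$ has the singular value $\sigma_0$.
Letting $t\to0$ shows that $M_0$ is singular, say of corank $\nu\ge1$.

Let the columns of $Q_1$ and $Q_2$ be orthonormal bases of the null spaces of
$M_0^*$ and $M_0$. If $Q_1^*M_1(c)Q_2$ were nonsingular for all $c\ne0$, the
theorem just quoted would give $2n\le2b+2$, and hence $k\ge\nu\ge2^{n-1}$. So
there are unit vectors $c$ and $z$ with $M_0z=0$ and $Q_1^*M_1(c)z=0$. The latter
means that $M_1(c)z=-M_0z_1$ for some $z_1$, which we may take orthogonal to $z$.
Then
\[
\bigl(M_0+\delta M_1(c)\bigr)(z+\delta z_1)=\delta^2M_1(c)z_1,
\qquad\|z+\delta z_1\|\ge1,
\]
and we can take $\kappa=\|M_1(c)z_1\|$.
\end{proof}

The pair $(A_0,\delta ce_n^T)$ has only the singular values $0$ and $\infty$, and
the smallest singular value of $[A_0;\delta ce_n^T]$ is $\delta$. Nevertheless, a
perturbation of the pencil of norm at most $\kappa\delta^2$ produces the false
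singular value $\sigma_0$. Consequently, no error bound of the form
$\mathrm{const}\cdot\varepsilon/\delta^s$ with $s<2$ holds for the individual
eigenvalues of such a pencil under unstructured perturbations of norm
$\varepsilon$. Theorem~\ref{thm:pert} attains $s=2$. Setting $B=I$ shows that the
same obstruction applies to pencils for triplets.

This does not conflict with the good accuracy observed in \cite{Zw}. The rounding
errors of a solver need not be worst-case perturbations, and the singular values
there are obtained by averaging four eigenvalues.

\section{Conclusion}\label{sec:con}

The quotient and restricted singular value problems have cross product--free
pencils with a diagonal KCF for all data. In the setting of
Definition~\ref{def:cpf}, and under the dimension conditions of
Theorem~\ref{thm:size}, no smaller pencils exist. The new pencils are real for
real data. Unlike \eqref{eq:zw} they are not Hermitian, but
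Theorem~\ref{thm:def} shows that Hermitian alternatives with a rational encoding
cannot be definite.

Some questions remain. The proofs in Section~\ref{sec:low} use complex data and
do not cover pencils that are required to work only for real data. We have also
not tested the new pencils numerically. Theorems~\ref{thm:pert}
and~\ref{thm:cond} suggest looking for solvers whose backward errors leave the
zero diagonal blocks intact, since only errors in those blocks cause the squared
condition number in our bound.

\end{document}
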